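# The Price of Spreading Online Advertising Under Gini Caps and Hierarchical Targeting

Claude

*Autonomous unpublished manuscript*

We study how much revenue a publisher can lose by promising every campaign a Gini coefficient of at most $g$ across its targeted audience, in the single-period planning model of Lejeune and Turner. We call the worst-case ratio of unconstrained to constrained revenue the *price of spreading*. It is infinite for unrestricted targeting, so we consider targets that are conjunctions of $k$ hierarchical attributes. First, for independent attributes and arbitrary impression prices, we determine the price of spreading exactly for every $k$ and every $0<g<1$. It equals $\ln(1/g)/(1-g)$ for one attribute, and is asymptotic to $\ln^k(1/g)/k!$ as $g\to0$. Second, with independent attributes and equal impression prices, it is asymptotic to $\ln^{k-1}(1/g)/(k-1)!$ for $k\ge2$, while for one attribute perfect spreading costs exactly $e/(e-1)$. Finally, we allow supply to depart from independence by a factor $\kappa$. For fixed $k\ge2$ and $0<g\le1/2$, the price of spreading then has order $\kappa^{1-1/k}\ln^{k-1}(\kappa/g)$ under equal prices, and the same order under arbitrary prices when $g$ is fixed.

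*Key words:* Online Advertising, Gini Index, Lorenz Curve, Worst-Case Analysis, Maximal Inequalities

## 1. Introduction

Buyers of guaranteed display advertising expect their impressions to cover the whole audience they asked for. A publisher who meets this expectation must share popular audience segments among many campaigns, and may have to leave some demand unserved. Lejeune and Turner (2019) measure each campaign's spread by a Gini coefficient, and trace the resulting tradeoff with revenue on simulated instances. A publisher who writes a Gini cap into its contracts needs a guarantee that holds before the campaigns are known. As far as we know, none has been proved. We therefore ask:

*If every campaign is promised a Gini coefficient of at most $g$, what share of its maximum revenue can the publisher be sure to keep?*

For targets built from hierarchical attributes, such as geography and content category, we (1) find this share exactly when the attributes are independent; (2) attain it from a revenue-maximizing plan with one maximum flow; (3) show that, as $g\to0$, unequal impression prices cost as much as one more independent attribute; and (4) find the order of the loss due to correlation between attributes.

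No bound depends on the number of campaigns, the number of segments, or the depth of the hierarchies. For example, a publisher who sells along a single hierarchy can always promise $g=0.2$ and keep 49.7% of its revenue, and this constant is best possible.

We review related work in §2 and set up the model in §3. Section 4 links revenue to a covering property of the targets, and §5 states the main theorems. Extensions and conclusions follow, and the longer proofs are in the appendices.

## 2. Background

### 2.1. Advertising Background

Ghosh et al. (2009) and McAfee et al. (2013) spread impressions by minimizing a distance from the proportional allocation. Lejeune and Turner (2019) use Gini coefficients instead. They express optimal plans as mixtures of *basic solutions*, which serve a campaign uniformly on part of its target. Our Lemma 1 uses the same layering.

Worst-case ratios like ours are known for fairness between agents (Bertsimas et al. 2011, Cao et al. 2023) and for diversity in matchings (Ahmed et al. 2017). The closest advertising work is that of Shen et al. (2021), who bound the harm that some advertisers' diversity constraints do to the others under Nash welfare. Their guarantee deteriorates linearly with the number of constrained advertisers. We constrain all advertisers, and use the structure of their targets to remove any dependence on their number.

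### 2.2. Analysis Background

Our covering estimates come from the theory of maximal functions. Lemma 2 is the rearrangement inequality of Hardy and Littlewood (1930), in its martingale form (Blackwell and Dubins 1963), iterated over coordinates in the manner of Jessen et al. (1935). It is not new, and we prove it only because we need its exact constant. Its behavior at densities near one is an estimate of the type found by Solyanik (1993). Hagelstein and Parissis (2014) extend such estimates to non-product measures, with constants that depend on the measure. Lemma 3 combines the low-density and high-density ends of Lemma 2 to obtain an explicit dependence.

Demands that can be served simultaneously are what analysts call Carleson coefficients (Hänninen 2018), which Honig and Lorist (2025) study through flows and cuts. Integrating a covering bound over levels, as we do, is also how percentile maximal functions are bounded (Conde Alonso et al. 2026). These works do not consider Gini constraints.

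## 3. Model

### 3.1. Gini-Capped Plans

There are finitely many audience segments $i\in I$, with supplies $s_i>0$. We write $s(E)=\sum_{i\in E}s_i$. Each of finitely many campaigns $j$ has a nonempty target $\Gamma(j)\subseteq I$, a demand $d_j>0$ and a price per impression $p_j>0$. Let $\hat s_j=s(\Gamma(j))$, and let $v_j(E)=s(E\cap\Gamma(j))/\hat s_j$ be the share of the target that lies in $E$.

An *allocation* gives campaign $j$ a proportion $x_{ij}\ge0$ of segment $i$, with $x_{ij}=0$ outside $\Gamma(j)$. Its volume and Gini coefficient are

$$w_j=\sum_i s_ix_{ij},\qquad G_j=\frac1{\hat s_jw_j}\sum_{\{i,i'\}\subseteq\Gamma(j)}s_is_{i'}|x_{ij}-x_{i'j}|,$$

with $G_j=0$ if $w_j=0$. The product $w_jG_j$ is convex and positively homogeneous in $x$.

A *plan* is an allocation with $w_j\le d_j$ for all $j$ and $\sum_jx_{ij}\le1$ for all $i$. Its revenue is $\sum_jp_jw_j$. Let $R_{\max}$ be the largest revenue of any plan, and $R(g)$ the largest revenue subject to $G_j\le g$ for all $j$.

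### 3.2. Hierarchical Targeting

**Definition 1 (Hierarchical Attributes).** An instance has $k$ *hierarchical attributes* if $I=I_1\times\dots\times I_k$ and every target is a *box* $A_1\times\dots\times A_k$ with $A_h\in\mathcal H_h$. Here $\mathcal H_h$ is a family of nonempty subsets of $I_h$, any two of which are nested or disjoint.

For example, $\mathcal H_1$ may consist of countries, states and cities, and $\mathcal H_2$ of the nodes of a content taxonomy.

**Definition 2 (Lift).** The supply has *lift at most* $\kappa$ if $\sigma_i\le s_i\le\kappa\sigma_i$ for all $i$, for some product measure $\sigma_i=\prod_h\sigma^h(i_h)$. The attributes are *independent* if we can take $\kappa=1$. This always holds when $k=1$.

**Definition 3 (Price of Spreading).** $P_k(g,\kappa)$ is the supremum of $R_{\max}/R(g)$ over instances with $k$ hierarchical attributes and lift at most $\kappa$. $P_k^=(g,\kappa)$ is the supremum over those in which all $p_j$ are equal. We omit $\kappa$ when it is 1.

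### 3.3. Gamma Quantiles

Fix $k$, and let $S$ be a sum of $k$ independent exponential variables with mean one. Put $Q(t)=\Pr(S\ge t)$, so that $Q(t)=e^{-t}\sum_{n<k}t^n/n!$ for $t\ge0$. For $0<v\le1$, let $T(v)\ge0$ solve $Q(T(v))=v$. Define

$$K(v)=ve^{T(v)}=\sum_{n<k}\frac{T(v)^n}{n!},\qquad \varphi(a)=\frac1{1-a}\int_a^1e^{T(v)}\,dv=\frac{T(a)^k}{k!\,(1-a)}.\tag{1}$$

The last equality follows by substituting $v=Q(t)$. We extend $\varphi$ by its limits, $\varphi(0)=\infty$ and $\varphi(1)=1$. Note that $K$ is nonincreasing, that $T(v)\ge\ln(1/v)$ with equality when $k=1$, and that $T(v)\sim\ln(1/v)$ as $v\to0$.

## 4. Model Properties

### 4.1. What a Gini Cap Forces

A basic solution that omits a share $a<1$ of its target has Gini coefficient $a$ and Lorenz curve

$$L_a(v)=\frac{(v-a)^+}{1-a}.$$

We call an allocation *$a$-capped* if $x_{ij}\le w_j/((1-a)\hat s_j)$ for all $i$ and $j$.

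**Lemma 1.** *Suppose $w_j>0$. There are finitely many $a_r\in[0,1)$, and weights $\nu_r>0$ summing to one, such that $G_j=\sum_r\nu_ra_r$ and, for every $E\subseteq I$,*

$$\sum_{i\in E}s_ix_{ij}\ \ge\ w_j\sum_r\nu_rL_{a_r}(v_j(E))\ \ge\ w_j\,(v_j(E)-G_j).\tag{2}$$

*If the allocation is $a$-capped, then $G_j\le a$.*

See Appendix A.1 for the proof. Summing (2) over campaigns gives a bottleneck bound. If all prices are 1 and $v_j(E)\ge v>g$ for all $j$, then

$$R(g)\le s(E)/(v-g).\tag{3}$$

A standard star example shows why targeting must be restricted. Take $n$ campaigns with unit demands and prices. Each targets a private segment of supply 1 and a common segment of supply $(1+g)/(1-g)$. Then $R_{\max}=n$, while (3) gives $R(g)\le2(1+g)/(1-g)^2$. So for unrestricted targeting, no positive share of revenue can be guaranteed at any $g<1$.

### 4.2. Covering Bounds

In the star example, one small set makes up a large share of targets whose union is huge. The following property rules this out.

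**Definition 4 (Covering Bound).** A continuous function $C:(0,1]\to[1,\infty)$ is a *covering bound* for an instance if the following holds for all $f:I\to[0,1]$ and $v\in(0,1]$. The targets on which the $s$-average of $f$ is at least $v$ have a union of supply at most $C(v)\sum_is_if_i$.

**Lemma 2.** *Let $\sigma$ be a product measure, $f:I\to[0,1]$, and $0<v\le1$. If $U$ is a union of boxes on each of which the $\sigma$-average of $f$ is at least $v$, then $\sigma(U)\le e^{T(v)}\sum_i\sigma_if_i$. In particular, $e^{T(v)}$ is a covering bound for $k$ independent hierarchical attributes.*

**Lemma 3.** *For $k\ge2$ hierarchical attributes with lift at most $\kappa$, a covering bound is*

$$C(v)=5k\,\kappa^{1-1/k}K(v/\kappa)/v.$$

A covering bound lets us turn any plan into a well-spread one.

**Proposition 1.** *Suppose an instance has covering bound $C$. Let $x^0$ be a plan with volumes $w_j^0$, and let $0<a<1$.*

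1. *There is an $a$-capped plan with $w_j=w_j^0/c$ for every $j$, where $c=\frac1{1-a}\int_a^1C(v)\,dv$. One maximum flow finds it.*
2. *There is an $a$-capped plan with $\sum_jw_j\ge\big(1-e^{-1/(aC(a))}\big)\sum_jw_j^0$.*

These three results are proved in Appendices A.2–A.4.

## 5. The Tradeoff Between Revenue and Spread

### 5.1. Independent Attributes

Set $g_1=1$. For $k\ge2$, let $g_k$ be the root in $(0,1)$ of $2\varphi(g)=1+e^{T(g)}$. Appendix C.1 shows that this root is unique and exceeds $1/2$. Numerically, $g_2\approx0.69$ and $g_3\approx0.70$.

**Theorem 1.** *For $k\ge1$ independent hierarchical attributes and $0<g<1$,*

$$P_k(g)=\Lambda_k(g):=\begin{cases}\dfrac{T(g)^k}{k!\,(1-g)}&\text{if }g\le g_k,\\[2ex]1+(\varphi(g_k)-1)\dfrac{1-g}{1-g_k}&\text{if }g>g_k.\end{cases}$$

*In particular, $P_1(g)=\ln(1/g)/(1-g)$. Moreover, from any plan $x^0$, one maximum flow yields a plan with $G_j\le g$ and $w_j=w_j^0/\Lambda_k(g)$ for every campaign $j$.*

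The guarantee thus holds for each advertiser separately. Up to $g_k$, it is attained by capping each campaign's delivery rates at $1/(1-g)$ times their mean. Beyond $g_k$, it is attained by delivering part of each campaign under the cap for $g_k$, and the rest with no regard to spread. Table 1 gives some values.

| | $g=0.05$ | $g=0.1$ | $g=0.2$ | $g=0.5$ |
|---|---|---|---|---|
| $k=1$ | 31.7% | 39.1% | 49.7% | 72.1% |
| $k=2$ | 8.4% | 11.9% | 17.8% | 35.5% |
| $k=3$ | 2.3% | 3.6% | 6.1% | 15.7% |

**Table 1** Worst-case share of revenue retained, $1/\Lambda_k(g)$.

The lower bound must allow each campaign to choose its own Lorenz curve. We handle all choices at once by constructing shadow prices for the segments whose distribution is nearly the same, up to scale, inside every target.

**Proposition 2.** *Let $\ell$ be an affine function with $\ell\le\varphi$ on $[0,1]$, and let $\varepsilon>0$. There is an instance with $k$ independent hierarchical attributes in which every plan satisfies*

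$$\sum_jp_jw_j\,\ell(G_j)\le(1+\varepsilon)R_{\max}.$$

Proposition 2 is proved in Appendix B.2, and Theorem 1 in Appendix C.1. The proof also shows that the price of spreading is unchanged if only the revenue-weighted average of the $G_j$ is capped.

### 5.2. Equal Prices

When prices are equal, the publisher can drop the campaigns that are hardest to spread without giving up unusually valuable impressions. This saves one logarithm.

**Theorem 2.** *For $k$ independent hierarchical attributes and $0<g<1$, we have $P_k^=(g)\le1/(1-e^{-1/K(g)})$. This bound is asymptotically exact as $g\to0$:*

1. *For $k=1$, $P_1^=(0)=\lim_{g\to0}P_1^=(g)=e/(e-1)$.*
2. *For fixed $k\ge2$, $P_k^=(g)\sim\ln^{k-1}(1/g)/(k-1)!\sim P_{k-1}(g)$.*

See Appendix C.2. Among the classes in Theorems 1 and 2, perfect spreading has a finite price only with one attribute and equal prices.

### 5.3. Correlated Attributes

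One might expect a lift of $\kappa$ to cost a factor of $\kappa$. The correct exponent is smaller, and depends on the number of attributes.

**Theorem 3.** *For each $k\ge2$ there are constants $c_k,c_k'>0$ with the following property. For all $\kappa\ge1$ and $0<g\le1/2$, writing $\Psi=\kappa^{1-1/k}\ln^{k-1}(\kappa/g)$,*

$$c_k\Psi\le P_k^=(g,\kappa)\le c_k'\Psi\qquad\text{and}\qquad c_k\Psi\le P_k(g,\kappa)\le c_k'\Psi\ln(1/g).$$

See Appendix C.3. With equal prices the order is tight jointly in $\kappa$ and $g$. With arbitrary prices it is tight in $\kappa$ for fixed $g$. By Theorem 1, the upper bound is also tight in $g$ for fixed $\kappa$.

## 6. Extensions

**Gini penalties.** Lejeune and Turner penalize the Gini coefficient instead of capping it. With campaign-specific penalty weights $\alpha p_j$, where $\alpha>0$, their model maximizes $\sum_jp_jw_j(1-\alpha G_j)$.

**Corollary 1.** *For $k$ independent hierarchical attributes, the worst-case ratio of this optimal value to $R_{\max}$ is exactly $\gamma=\max_{0<a\le1}(1-\alpha a)/\varphi(a)$.*

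*Proof.* Let $x^0$ maximize revenue. For $a<1$, Lemma 2 and Proposition 1 give a plan of value at least $(1-\alpha a)R_{\max}/\varphi(a)$. For $a=1$, use $x^0$ itself. For the converse, note that $\gamma>0$ and apply Proposition 2 to $\ell(a)=(1-\alpha a)/\gamma$. □

**Range targeting.** Attributes such as age are targeted by intervals, which need not be nested.

**Corollary 2.** *Suppose $r$ of the $k$ independent attributes are linearly ordered and targeted by arbitrary intervals, and the others are hierarchical. For $0<g<1$, the price of spreading lies between $\Lambda_k(g)$ and $2^r\Lambda_k(g)$.*

See Appendix C.4 for the proof.

## 7. Conclusions

Under hierarchical targeting with bounded lift, a positive Gini cap costs at most a constant factor of revenue, however large the instance. For independent attributes and arbitrary prices, we have found that factor exactly. Our worst cases use deep hierarchies and, in Theorem 1, widely dispersed prices, so typical losses may be much smaller.

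Three questions remain open. We have not found the exact equal-price curve for $g>0$, or the exact constant for range targeting. With arbitrary prices, Theorem 3 leaves a gap of at most a factor of order $\ln(1/g)$ when $\kappa$ and $1/g$ grow together.

## References

Ahmed F., J.P. Dickerson, M. Fuge. 2017. Diverse weighted bipartite b-matching. arXiv:1702.07134.

Bertsimas D., V.F. Farias, N. Trichakis. 2011. The price of fairness. *Operations Research* 59(1): 17–31.

Blackwell D., L.E. Dubins. 1963. A converse to the dominated convergence theorem. *Illinois Journal of Mathematics* 7: 508–514.

Cao Y., Y. Ding, D. Granot. 2023. Tight bounds for the price of fairness. arXiv:2311.18339.

Conde Alonso J.M., E. Lorist, G. Rey. 2026. Cancellative sparse domination. arXiv:2603.08446.

Ghosh A., P. McAfee, K. Papineni, S. Vassilvitskii. 2009. Bidding for representative allocations for display advertising. *WINE*, LNCS 5929: 208–219.

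Hagelstein P., I. Parissis. 2014. Weighted Solyanik estimates for the strong maximal function. arXiv:1410.3402.

Hänninen T.S. 2018. Equivalence of sparse and Carleson coefficients for general sets. arXiv:1709.10457.

Hardy G.H., J.E. Littlewood. 1930. A maximal theorem with function-theoretic applications. *Acta Mathematica* 54: 81–116.

Honig E.A., E. Lorist. 2025. Optimization algorithms for Carleson and sparse collections of sets. arXiv:2501.07943.

Jessen B., J. Marcinkiewicz, A. Zygmund. 1935. Note on the differentiability of multiple integrals. *Fundamenta Mathematicae* 25: 217–234.

Karp R.M., U.V. Vazirani, V.V. Vazirani. 1990. An optimal algorithm for on-line bipartite matching. *STOC*: 352–358.

Lejeune M.A., J. Turner. 2019. Planning online advertising using Gini indices. *Operations Research* 67(5): 1222–1245.

McAfee R.P., K. Papineni, S. Vassilvitskii. 2013. Maximally representative allocations for guaranteed delivery advertising campaigns. *Review of Economic Design* 17(2): 83–94.

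Shen Z., L. Gelauff, A. Goel, A. Korolova, K. Munagala. 2021. Robust allocations with diversity constraints. arXiv:2109.15015.

Solyanik A.A. 1993. On halo functions for differentiation bases. *Mathematical Notes* 54: 1241–1245.

# Appendices

## Appendix A: Proofs of the Model Properties

### A.1. Proof of Lemma 1: Layering an Allocation

Write $x_{\cdot j}=\sum_rc_r\mathbf 1_{B_r}$, with $c_r>0$ and nested nonempty sets $B_r\subseteq\Gamma(j)$. Put $\nu_r=c_rs(B_r)/w_j$ and $a_r=1-s(B_r)/\hat s_j$. Because the sets are nested, $|x_{ij}-x_{i'j}|=\sum_rc_r|\mathbf 1_{B_r}(i)-\mathbf 1_{B_r}(i')|$. Hence

$$G_j=\frac1{\hat s_jw_j}\sum_rc_r\,s(B_r)\,(\hat s_j-s(B_r))=\sum_r\nu_ra_r.$$

Next, $s(E\cap B_r)\ge(v_j(E)-a_r)^+\hat s_j=L_{a_r}(v_j(E))\,s(B_r)$. Multiplying by $c_r$ and summing gives the first inequality in (2). The second follows from $L_a(v)\ge v-a$.

Finally, Jensen's inequality gives

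$$\max_ix_{ij}=\sum_rc_r=\frac{w_j}{\hat s_j}\sum_r\frac{\nu_r}{1-a_r}\ge\frac{w_j}{\hat s_j(1-G_j)}.$$

So an $a$-capped allocation has $G_j\le a$. □

### A.2. Proof of Lemma 2: Covering Under Independence

For $u:I\to[0,\infty)$, let $u^*$ be its nonincreasing rearrangement on $(0,\infty)$ with respect to $\sigma$. Let $H$ be the averaging operator, $Hu^*(y)=y^{-1}\int_0^yu^*$.

An *$h$-fiber* is a set obtained by letting coordinate $h$ range over a member of $\mathcal H_h$ while the other coordinates stay fixed. Let $M_hu(i)$ be the largest $\sigma$-average of $u$ over an $h$-fiber containing $i$, or 0 if there is none. We claim that

$$(M_hu)^*\le Hu^*.\tag{4}$$

Suppose $\lambda=(M_hu)^*(y)>0$. The set $V=\{M_hu\ge\lambda\}$ has $\sigma(V)\ge y$. It is the union of the $h$-fibers with average at least $\lambda$, and the maximal such fibers are disjoint. So $u$ has average at least $\lambda$ on $V$, and $Hu^*(y)\ge Hu^*(\sigma(V))\ge\lambda$. This proves (4).

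Assume $U\neq\emptyset$, so that $F=\sum_i\sigma_if_i>0$. Since $\sigma$ is a product, an average over a box is an iterated average over fibers. Thus $M_1\cdots M_kf\ge v$ on $U$. Also, $Hf^*(y)\le\min(1,F/y)=H\mathbf 1_{(0,F]}(y)$. For $y<\sigma(U)$, iterating (4) gives

$$v\le H^kf^*(y)\le H^k\mathbf 1_{(0,F]}(y)=\Pr(ye^{-S}\le F)=Q(\ln(y/F)).$$

Here we used that $H$ averages its argument at the point $ye^{-X}$, where $X$ is exponential with mean one. Therefore $y\le e^{T(v)}F$. Now let $y\uparrow\sigma(U)$. □

### A.3. Proof of Lemma 3: Covering Under Bounded Lift

Let $\omega_i=s_i/\sigma_i\in[1,\kappa]$ and $F=\sum_is_if_i$. Consider the targets $A$ on which the $s$-average of $f$ is at least $v$. For $z\in\{1,2,4,\dots\}$ with $z\le\kappa$, let $U_z$ be the union of those with $z\le s(A)/\sigma(A)<2z$. We apply Lemma 2 to $U_z$ twice.

First, $f\omega/\kappa$ takes values in $[0,1]$, and has $\sigma$-average at least $vz/\kappa$ on each of these targets. Hence

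$$\sigma(U_z)\le e^{T(vz/\kappa)}\frac F\kappa=\frac{K(vz/\kappa)F}{vz}\le\frac{K(v/\kappa)F}{vz}.\tag{5}$$

Second, put $\eta=2z/\kappa$. We claim that

$$s(U_z)\le k\eta^{1/k}\kappa\,\sigma(U_z).\tag{6}$$

This is trivial if $\eta\ge1$. Otherwise, $(1-\omega/\kappa)\mathbf 1_{U_z}$ has $\sigma$-average at least $1-\eta$ on each of the same targets. With $t=T(1-\eta)$, Lemma 2 gives

$$\sigma(U_z)\le e^t\big(\sigma(U_z)-s(U_z)/\kappa\big),\qquad\text{that is,}\qquad s(U_z)\le(1-e^{-t})\,\kappa\,\sigma(U_z).$$

Since $\eta=\Pr(S\le t)\ge(1-e^{-t/k})^k$, we have $1-e^{-t}\le k(1-e^{-t/k})\le k\eta^{1/k}$. This proves (6).

Together, (5) and (6) give $s(U_z)\le k\,2^{1/k}(\kappa/z)^{1-1/k}K(v/\kappa)F/v$. Summing over $z$ proves the lemma, because for $k\ge2$

$$2^{1/k}\sum_zz^{-(1-1/k)}\le\frac{\sqrt2}{1-2^{-1/2}}<5.\qquad\square$$

### A.4. Proof of Proposition 1: Constructing Well-Spread Plans

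In the plan $x^0$, any group of campaigns draws all its impressions from the union of its targets. So the covering bound implies

$$\sum\big\{w_j^0:\ f\text{ has }s\text{-average at least }v\text{ on }\Gamma(j)\big\}\le C(v)\sum_is_if_i.\tag{7}$$

*Part 1.* Let $w_j=w_j^0/c$, which is at most $d_j$ because $c\ge1$. Build a network with these arcs:

- from the source to each campaign $j$, with capacity $w_j$;
- from $j$ to each $i\in\Gamma(j)$, with capacity $w_js_i/((1-a)\hat s_j)$;
- from each segment $i$ to the sink, with capacity $s_i$.

Consider a cut, and let $E$ be the set of segments on its source side. Its capacity is at least

$$s(E)+\sum_jw_j\min\Big(1,\frac{1-v_j(E)}{1-a}\Big)=\sum_jw_j+s(E)-\sum_jw_jL_a(v_j(E)).$$

By (7) with $f=\mathbf 1_E$,

$$\sum_jw_jL_a(v_j(E))=\frac1{c(1-a)}\int_a^1\sum_{j:\,v_j(E)\ge v}w_j^0\,dv\le s(E).$$

So every cut has capacity at least $\sum_jw_j$, and a maximum flow saturates the source arcs. Dividing the flow on arc $(j,i)$ by $s_i$ gives the required $x_{ij}$.

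*Part 2.* Maximize $\sum_jw_j$ over the $a$-capped allocations that satisfy the supply constraints and $w_j\le w_j^0$. This is a linear program. Dualizing the supply constraints shows that its value is

$$\min_{\beta\ge0}\Big[B+\sum_jw_j^0(1-\pi_j)^+\Big].\tag{8}$$

Here $B=\sum_is_i\beta_i$, and $\pi_j$ is the least value of $\sum_is_i\beta_ix_{ij}$ over $a$-capped allocations to $j$ of volume one.

Fix $\beta$ and $\lambda>0$. Let $f=\min(1,a\beta/\lambda)$ and $E=\{f=1\}$. We claim that if $\pi_j>\lambda$, then $f$ has average at least $a$ on $\Gamma(j)$. This is clear if $v_j(E)\ge a$. Otherwise the uniform allocation on $\Gamma(j)\setminus E$ is $a$-capped, so $\beta$ has average above $\lambda$ on that set. Then $f$ has average above $a$ there, and equals 1 on the rest of $\Gamma(j)$.

By the claim and (7), $\sum_{j:\pi_j>\lambda}w_j^0\le aC(a)B/\lambda$. Put $\lambda_0=e^{-1/(aC(a))}$. Then

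$$\sum_jw_j^0(1-\pi_j)^+\ge\int_{\lambda_0}^1\sum_{j:\,\pi_j\le\lambda}w_j^0\,d\lambda\ge(1-\lambda_0)\sum_jw_j^0-B.$$

Substituting in (8) completes the proof. □

## Appendix B: Worst-Case Instances

### B.1. The Geometric Grid

Fix $\delta>0$ and a positive integer $N$, and put $q=e^{-\delta}$. Write $S=X_1+\dots+X_k$, where the $X_h$ are independent exponentials with mean one. Let $Z_h=\lfloor X_h/\delta\rfloor$ and $Z=\sum_hZ_h$. Each $Z_h$ is geometric with ratio $q$, and $\delta Z\ge S-k\delta$.

Take $I=\{0,\dots,N\}^k$. Let each $\mathcal H_h$ be the chain of sets $\{t,\dots,N\}$, and let $\sigma$ be the law of $(\min(Z_h,N))_{h\le k}$. Write $|i|=\sum_hi_h$. For $n\in\{0,\dots,N-1\}^k$, the box $A_n=\{i:i\ge n\}$ satisfies

$$\sigma(A_n)=q^{|n|},\qquad\sigma_n=(1-q)^kq^{|n|}.$$

Conditionally on $A_n$, the vector $i-n$ has the law of $(\min(Z_h,N-n_h))_{h\le k}$.

*Campaign $n$* has target $A_n$ and demand $s_n$. Any set of these campaigns can be served in full, by giving segment $n$ to campaign $n$.

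### B.2. Proof of Proposition 2: Arbitrary Prices

Set $L_1(v)=\mathbf 1\{v=1\}$, so that $a\mapsto L_a(v)$ is continuous on $[0,1]$ for each $v$. For $\tau>0$, define

$$\varphi_\tau(a)=\int_0^{e^\tau}L_a\big(\Pr(e^S>t)\big)\,dt.$$

Each $\varphi_\tau$ is continuous, by dominated convergence. Also $\varphi_\tau\uparrow\varphi$ as $\tau\to\infty$. This is immediate at $a=1$, and for $a<1$ it follows from

$$\int_0^\infty(\Pr(e^S>t)-a)^+dt=\int_a^1e^{T(v)}dv.$$

The open sets $\{\varphi_\tau>\ell-\varepsilon/2\}$ therefore increase and cover $[0,1]$. By compactness, we may fix $\tau$ with $\varphi_\tau\ge\ell-\varepsilon/2$ everywhere.

Choose positive integers $b<N$, and use the grid with $\delta=\tau/b$ and $s=\sigma$. Include campaign $n$, at price $p_n=q^{-|n|}$, for every $n\in\{0,\dots,N-b\}^k$. Give segment $i$ the shadow price $\beta_i=q^{-|i|}$. Then

$$R_{\max}=(N-b+1)^k(1-q)^k,\qquad\sum_is_i\beta_i=(N(1-q)+1)^k.\tag{9}$$

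For each included campaign $n$,

$$\delta\sum_h\min(Z_h,N-n_h)\ge\min(\delta Z,\tau)\ge\min(S,\tau)-k\delta.$$

It follows that $v_n(\{\beta>q^kp_nt\})\ge\Pr(e^S>t)$ for $0<t<e^\tau$. Apply (2) to these level sets of $\beta$ and integrate over $t$. Since $\ell$ is affine,

$$\sum_is_i\beta_ix_{in}\ge q^kp_nw_n\sum_r\nu_r\varphi_\tau(a_r)\ge q^kp_nw_n\big(\ell(G_n)-\varepsilon/2\big).$$

Summing over $n$ and using the supply constraints gives

$$\sum_np_nw_n\ell(G_n)\le q^{-k}\sum_is_i\beta_i+\frac\varepsilon2R_{\max}.$$

Take $b$ so large that $q^{-k}<1+\varepsilon/2$. The two quantities in (9) have ratio tending to one as $N\to\infty$, so a large $N$ gives the result. □

### B.3. A Bottleneck for Equal Prices

Take $N=m+b$ for positive integers $m$ and $b$, and let $E=\{i:|i|\ge N\}$. Truncating coordinates at $N$ does not affect membership in $E$. Hence, for $m\le|n|<N$,

$$\frac{\sigma(A_n\cap E)}{\sigma(A_n)}=\Pr(Z\ge N-|n|)\ge\Pr(Z\ge b)\ge Q(\delta(b+k)).\tag{10}$$

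Moreover, $\Pr(Z=t)=\binom{t+k-1}{k-1}(1-q)^kq^t$, and the binomial coefficient is a polynomial in $t$. So, with $b$ and $\delta$ fixed and $0\le r<b$,

$$\lim_{m\to\infty}\frac{\sigma\{|i|=m+r\}}{\sigma(E)}=(1-q)\,q^{r-b}.\tag{11}$$

## Appendix C: Proofs of the Main Results

### C.1. Proof of Theorem 1

*Shape of $\Lambda_k$.* We first show that $g_k$ is well defined, and that $\Lambda_k$ is convex, decreasing and at most $\varphi$.

Let $C(a)=e^{T(a)}$. Then $C'=-(k-1)!\,e^{2T}T^{1-k}$, so $C''$ has the sign of $2T-(k-1)$. From (1), $(1-a)\varphi'=\varphi-C<0$. Put $D=2\varphi-C-1$ and $\psi=(1-a)^2D'$. Differentiation gives

$$D'=(1-a)\varphi'',\qquad\psi=2(1-a)(\varphi-C)-(1-a)^2C',\qquad\psi'=-(1-a)^2C''.$$

As $a\to1$, we have $T\to0$ and $1-a\sim T^k/k!$, so $D\to0$ and $\psi\to0$.

If $k=1$, then $\psi$ decreases to zero. Thus $\varphi''>0$, and $\Lambda_1=\varphi$ has the stated properties.

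If $k\ge2$, then $\psi$ first decreases and then increases to zero. So $D'$ is negative near 1, and changes sign at most once. Also, $D$ is negative at some $a\ge1/2$:

- For $k\ge3$ and $a=1/2$, Stirling's bound gives $2\varphi=4T^k/k!\le4e^T/\sqrt{2\pi k}<e^T$.
- For $k=2$ and $a=Q(3/2)>0.55$, we have $2\varphi<5.1<1+e^{3/2}$.

Hence, for some $a_*$, the function $D$ increases on $(0,a_*)$, where $\varphi$ is convex, and then decreases to zero. It therefore has a unique root $g_k$ in $(0,1)$, and $1/2<g_k<a_*$.

The function $(\varphi(a)-1)/(1-a)$ has derivative $D/(1-a)^2$, so it is minimized at $g_k$. Thus the line through $(g_k,\varphi(g_k))$ and $(1,1)$ lies below $\varphi$ and is tangent to it at $g_k$. The stated properties follow.

*Upper bound.* For $g\le g_k$, apply part 1 of Proposition 1 with $a=g$ and the covering bound of Lemma 2. Then $c=\varphi(g)$, and Lemma 1 gives $G_j\le g$.

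For $g>g_k$, let $x'$ be the plan obtained with $a=g_k$. Put $\theta=(1-g)/(1-g_k)$, so that $\Lambda_k(g)=\theta\varphi(g_k)+1-\theta$. The convex combination

$$x=\frac{\theta\varphi(g_k)\,x'+(1-\theta)\,x^0}{\Lambda_k(g)}$$

is a plan with $w_j=w_j^0/\Lambda_k(g)$. By convexity, $w_jG_j\le(\theta g_k+1-\theta)w_j=gw_j$.

In both cases, taking $x^0$ to maximize revenue gives $P_k(g)\le\Lambda_k(g)$.

*Lower bound.* Apply Proposition 2 to the tangent line $\ell$ of $\Lambda_k$ at $g$. Consider a plan with revenue $R$ whose revenue-weighted average Gini coefficient is at most $g$. Since $\ell$ is affine and decreasing,

$$\Lambda_k(g)R\le\sum_jp_jw_j\ell(G_j)\le(1+\varepsilon)R_{\max}.$$

This applies in particular when every $G_j\le g$. Now let $\varepsilon\to0$. □

### C.2. Proof of Theorem 2

The upper bound follows from part 2 of Proposition 1 with $a=g$, together with Lemmas 1 and 2.

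*Part 1.* For $k=1$ we have $K\equiv1$, so the upper bound is $e/(e-1)$. On a fixed instance, $R(g)\to R(0)$ as $g\downarrow0$, because the set of plans is compact and $w_jG_j$ is continuous. Hence

$$P_1^=(0)\le\liminf_{g\to0}P_1^=(g)\le\limsup_{g\to0}P_1^=(g)\le\frac e{e-1}.$$

For the lower bound we use the triangular graph of Karp et al. (1990). Take $N$ segments of unit supply, and campaigns $j=1,\dots,N$ with $\Gamma(j)=\{1,\dots,j\}$ and $d_j=p_j=1$. Then $R_{\max}=N$. Under perfect spreading, the supply constraint of segment 1 reads $\sum_jw_j/j\le1$. Since $w_j\le1$,

$$\sum_jw_j\le\frac Ne+\sum_j\Big(1-\frac N{ej}\Big)^+=\Big(1-\frac1e\Big)N+o(N).$$

Thus $P_1^=(0)\ge e/(e-1)$.

*Part 2.* Fix $0<\tau<T(g)$. Use Appendix B.3 with $\delta=\tau/b$ and $s=\sigma$, and include all campaigns with $m\le|n|<N$ at price 1. By (11), $R_{\max}/s(E)\to e^\tau-1$ as $m\to\infty$. Apply (3) and (10), and then let $b\to\infty$. This gives

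$$P_k^=(g)\ge(e^\tau-1)(Q(\tau)-g).$$

Write $T=T(g)$, take $\tau=T-\ln T$, and let $g\to0$. Then $e^\tau Q(\tau)\sim T^{k-1}/(k-1)!$, while $e^\tau g=K(g)/T=o(T^{k-1})$. The upper bound is asymptotic to $K(g)\sim T^{k-1}/(k-1)!$ as well. Since $T\sim\ln(1/g)$, the first equivalence follows. The second follows from Theorem 1. □

### C.3. Proof of Theorem 3

*Upper bounds.* Combine Lemma 3 with Proposition 1 at $a=g$. Using $1/(1-e^{-1/c})\le1+c$ and the monotonicity of $K$, we obtain

$$P_k^=(g,\kappa)\le1+5k\kappa^{1-1/k}K(g/\kappa),\qquad P_k(g,\kappa)\le5k\kappa^{1-1/k}K(g/\kappa)\frac{\ln(1/g)}{1-g}.$$

Since $g/\kappa\le1/2$, the quantity $K(g/\kappa)$ is at most $\ln^{k-1}(\kappa/g)$ times a constant depending only on $k$.

*Lower bounds.* It suffices to treat equal prices. If $\kappa/g<144\cdot2^{k+1}$, then $\Psi$ is bounded in terms of $k$, and $P_k^=\ge1$ is enough. Otherwise, put $\tau=T(12g/\kappa)$, so that

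$$\tau\ge\ln\frac\kappa{12g}\ge\max\Big((k+1)\ln2,\ \frac12\ln\frac\kappa g\Big).$$

Use Appendix B.3 with $1-q=\kappa^{-1/k}/2$, so that $\delta\le\ln2$, and with $b=\lfloor\tau/\delta\rfloor-k\ge1$. Set $s_i=\kappa\sigma_i$ if $|i|=m$ or $i\in E$, and $s_i=\sigma_i$ otherwise. The lift is at most $\kappa$. Include only the campaigns with $|n|=m$, at price 1.

The only segment of $A_n$ with $|i|=m$ is $n$ itself, and $s_n=\kappa(1-q)^k\sigma(A_n)\le\sigma(A_n)$. Hence $s(A_n\setminus E)\le2\sigma(A_n)$. By (10), $s(A_n\cap E)\ge\kappa Q(\tau)\sigma(A_n)=12g\,\sigma(A_n)$. Therefore

$$v_n(E)\ge\frac{12g}{2+12g}\ge\frac{3g}2,$$

and (3) gives $R(g)\le2s(E)/g$.

By (11), $R_{\max}/s(E)\to(1-q)q^{-b}$ as $m\to\infty$. Also $q^{-b}\ge e^{\tau-(k+1)\delta}\ge2^{-k-1}e^\tau$, and $e^\tau=\kappa K(12g/\kappa)/(12g)$. Thus

$$P_k^=(g,\kappa)\ge\frac g2\cdot\frac{\kappa^{-1/k}}2\cdot\frac{e^\tau}{2^{k+1}}=\frac{\kappa^{1-1/k}K(12g/\kappa)}{96\cdot2^k}\ge\frac{\kappa^{1-1/k}\,\tau^{k-1}}{96\cdot2^k\,(k-1)!}.$$

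Since $\tau\ge\frac12\ln(\kappa/g)$, this is at least $c_k\Psi$. □

### C.4. Proof of Corollary 2

The chains in Appendix B.1 consist of intervals, so the lower bound of Theorem 1 still applies.

For the upper bound, consider the set $V$ in the proof of (4), for a range attribute $h$. On each line in direction $h$, take a minimal subfamily of the qualifying intervals that covers the part of $V$ on that line. Ordered from left to right, its odd-numbered members are pairwise disjoint, and so are its even-numbered members. Keep the heavier of these two families on each line. This gives a set of measure at least $\sigma(V)/2$ on which $u$ has average at least $\lambda$.

So (4) is replaced by $(M_hu)^*(y)\le Hu^*(y/2)$. Since $H$ commutes with dilations, the proof of Lemma 2 now gives the covering bound $2^re^{T(v)}$. The upper-bound argument of Appendix C.1, with $2^r\varphi$ in place of $\varphi$, then loses a factor of at most $2^r\Lambda_k(g)$. □
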